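# On the number of output sensors for deep operator networks with a trained shallow trunk

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-step method of Lee and Shin trains the trunk of a deep operator network (DeepONet) and then orthonormalizes it on the output sensors. Its generalization analysis uses a least-squares estimate for a fixed basis, although the basis is trained on those same sensors. We study how many sensors a trained basis needs. On a polyhedral domain of any fixed dimension, we construct $n\,\mathrm{polylog}(nR)$ weighted random sensors. With high probability, orthonormalization on them is stable simultaneously for all trunks with one hidden layer of $n$ sine neurons of frequency at most $R$. The count is optimal up to logarithms, and it requires neither separated frequencies nor bounded outer weights. We deduce generalization estimates, under Lipschitz assumptions or for finite-dimensional inputs, in which the best approximation error has the factor $1+O(\varepsilon)$ and the optimization error is a separate term. Shallow tanh and ReLU trunks with bounded weights are covered up to an explicit remainder. We also prove that the usual Christoffel condition is not enough. For a specially constructed dictionary of $D$ neurons, it holds with a nearly optimal constant at every width, yet every method needs $n^{1+c}(\log D)^A$ nonadaptive sensors, where $A$ is arbitrary and $c=c(A)>0$.

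## 1. Introduction

Operator learning approximates maps between function spaces, such as the solution operators of partial differential equations. A DeepONet [16] expands each output in a basis produced by a trunk network, with coefficients produced by a branch network. The training outputs are usually known only at a shared set of points, the output sensors.

Lee and Shin [15] proposed to train the trunk first, orthonormalize it on the sensors, and train the branch afterwards. General statistical bounds for DeepONets [12, 14] contain additive sampling errors that decay at Monte Carlo rates. Lee and Shin sought a stronger estimate, in which finitely many sensors essentially only multiply the approximation error by a factor close to one. They assumed a bound on the Christoffel functions of all feasible trunks and applied the theorem of Cohen, Davenport and Leviatan [7]. That theorem concerns a space chosen independently of the sample, and a trained trunk is not such a space.

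The obvious repair is a union bound over trunks. With $m$ sensors, the standard failure bound for one $n$-dimensional space is at best of order $e^{-cm/n}$, while the number of different trunks with $n$ neurons is exponential in $n$. This route therefore needs at least $n^2$ sensors. We ask whether a trained basis can do with nearly as few sensors as a fixed one, and make two contributions.

The first is a positive answer for shallow sine trunks on polyhedral domains in $\mathbb R^d$. We show that
$$O\big(n\log^{d+2}n\,\log(nR)\big)$$
weighted sensors preserve the $L^2$ norm, up to a constant factor, of every network with $n$ sine neurons of frequency at most $R$ (Theorem 3.3). Orthonormalization is then stable for whichever trunk the optimizer returns. This gives an estimate of the kind sought in [15], with the error compared to that of the best trunk (Theorem 4.6). If the input is uniformly distributed on a polyhedron and the branch is also a shallow sine network, nearly linearly many training inputs suffice as well, for every square-integrable operator (Theorem 4.7). Other activations are covered up to a remainder that depends on their smoothness and on the size of the weights.

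The second contribution is that no such theorem follows from Christoffel bounds alone. We construct a dictionary whose spans of every size satisfy a nearly optimal Christoffel bound, but for which near-best approximation needs polynomially more sensors (Theorem 5.1). We also show that the positive result fails on balls of dimension at least three, and for uniformly distributed sensors.

Weighted least squares on fixed spaces is well understood [8], also for operators [19]. General bounds for nonlinear classes are given in [1, 10]. Nearly linear counts are known for sparse combinations of bounded orthonormal or Riesz systems [3, 9, 18], but trained neurons can be arbitrarily close to linearly dependent. For sums of $n$ exponentials on an interval, nearly linearly many samples suffice when the frequencies are known [2]. Unknown frequencies without separation are treated in [4, 5], and the count in [5] is quartic in $n$. We are not aware of an earlier nearly linear bound for this class, even for $d=1$.

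Our proof uses the classical fact that exponential sums generate Toeplitz and Hankel operators of low rank; see [6] for its use in signal recovery. The link between trace norms and dyadically localized Fourier norms comes from the theory of Peller and Rochberg [17]. The counterexample uses the local decoding of Reed–Muller codes along lines [20].

Section 2 fixes the setting. Section 3 constructs the sensors and establishes stability. Section 4 gives the generalization estimates, and Section 5 the counterexamples. The longer proofs are in the appendices.

## 2. Problem Setup and Preliminaries

Let $\Omega\subset\mathbb R^d$ be compact, with normalized Lebesgue measure $\omega$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2_\omega(\Omega)$, and $|\cdot|$ for the Euclidean norm. In Sections 3 and 4, $\Omega$ is *polyhedral*, meaning a finite union of nondegenerate simplices. It need not be convex.

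Let $(\mathcal X,d_{\mathcal X})$ be a metric space of inputs with a probability measure $\nu$, and let $\mathcal G:\mathcal X\to L^2_\omega(\Omega)$ be the target operator. Its outputs are real and defined pointwise. An input $f$ is encoded by a vector $\mathbf f\in\mathbb R^{m_x}$. The training outputs $u_k=\mathcal G[f_k]$, $k=1,\dots,K$, are observed at sensors $y_1,\dots,y_{m_y}$ with weights $\lambda_i>0$. Set
$$\langle u,v\rangle_m=\sum_{i=1}^{m_y}\lambda_i\,u(y_i)\overline{v(y_i)},\qquad \|v\|_m^2=\langle v,v\rangle_m .$$

### 2.1. Deep Operator Networks

A DeepONet of width $N$ has the form $O[f](y)=\boldsymbol\phi(y;\mu)^\top\mathbf c(\mathbf f)$, with trunk $\boldsymbol\phi=(1,\phi_1,\dots,\phi_N)^\top$ and branch $\mathbf c$. The trunk is *shallow with $n$ neurons* if its components have the form
$$a_0+\sum_{j=1}^n a_j\,\sigma(\xi_j\cdot y+b_j),\qquad |\xi_j|\le R,\tag{2.1}$$
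with shared $\xi_j,b_j$. Here $R\ge1$, and all parameters are trained. Every output $O[f]$ is again of the form (2.1).

The *Christoffel constant* of a space $V$ is
$$\Lambda(V)=\sup_{0\ne v\in V}\frac{\|v\|_\infty^2}{\|v\|^2}.$$
The sampling condition of [15, Section 4] requires $m_y/\log m_y$ to exceed a constant multiple of $\Lambda(\operatorname{span}\boldsymbol\phi(\cdot;\mu))$ for every feasible $\mu$.

We will use the exponential sums
$$E_s(R)=\Big\{\sum_{j=1}^s c_je^{i\xi_j\cdot y}:\ c_j\in\mathbb C,\ \xi_j\in\mathbb R^d,\ |\xi_j|\le R\Big\}$$
and their uniform closure $\overline E_s(R)$ on $\Omega$. The functions $(e^{i\delta\xi\cdot y}-1)/(i\delta)$ converge uniformly to $\xi\cdot y$ as $\delta\to0$. Hence
$$P(\xi\cdot y)\in\overline E_J(1)\quad\text{for every }\xi\text{ and every polynomial }P\text{ of degree less than }J.\tag{2.2}$$

### 2.2. Two-Step Training

We use the method of [15], with sensor weights.

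**Step 1.** Apply any optimizer to $\frac1K\sum_k\|u_k-\boldsymbol\phi(\cdot;\mu)^\top\mathbf a_k\|_m^2$, over $\mu$ and free vectors $\mathbf a_k$. Orthonormalize the resulting trunk in $\langle\cdot,\cdot\rangle_m$, discarding null vectors, to obtain $\hat{\boldsymbol\phi}$. Put
$$\mathbf c_k=\langle u_k,\hat{\boldsymbol\phi}\rangle_m,\qquad \mathcal L_t=\frac1K\sum_k\|u_k-\hat{\boldsymbol\phi}^\top\mathbf c_k\|_m^2 .$$

**Step 2.** Train the branch on the loss $\mathcal L_b=\frac1K\sum_k|\mathbf c(\mathbf f_k)-\mathbf c_k|^2$, and return $\hat O[f]=\hat{\boldsymbol\phi}^\top\mathbf c(\mathbf f)$.

By orthogonality,
$$\frac1K\sum_k\|u_k-\hat O[f_k]\|_m^2=\mathcal L_t+\mathcal L_b.\tag{2.3}$$
Neither step is assumed to find a global minimum.

## 3. Method

We change only the positions and weights of the sensors. In this section and in Appendix A, the constants $c,C>0$ depend only on $\Omega$.

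### 3.1. Placement of the Sensors

A *box* is an invertible affine image of a cube. We write $2Q$ for the box $Q$ dilated by two about its center.

**Lemma 3.1.** *Let $\Omega$ be polyhedral and $0<\tau<1/2$. There are boxes $Q_1,\dots,Q_M$, with $M\le C\log^d(1/\tau)$, such that*
$$2Q_a\subset\Omega,\qquad \sum_a\mathbf 1_{2Q_a}\le C,\qquad \omega\Big(\Omega\setminus\bigcup_aQ_a\Big)\le\tau .$$

*Proof.* We first show that $\Omega$ is a finite union of boxes. A point of a simplex has a barycentric coordinate that is at least $1/(d+1)$. In the other $d$ coordinates, take a cell containing the point from the grid of mesh $1/(d(d+1))$ on the nonnegative orthant. These coordinates sum to at most one on the cell, so the cell lies in the simplex. Only finitely many cells occur.

It therefore suffices to treat $[0,1]^d$. Take the intervals $[2^{-j-1},2^{-j}]$, $1\le j\le J$, and their reflections about $1/2$. Their doubles lie in $[0,1]$ and overlap at most six times. Their $d$-fold products miss a set of measure at most $d2^{-J}$. Choose $J$ of order $\log(1/\tau)$. ∎

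Fix an integer $s\ge2$, a bound $R\ge1$, and $\varepsilon,\gamma\in(0,1/2]$. Apply the lemma with $\tau=c\varepsilon^2s^{-2d}$, and let $\vartheta=\sum_a\mathbf 1_{Q_a}$. From each box, independently, draw
$$m_0=\Big\lceil C\varepsilon^{-2}s\Big(\log^2\frac s\varepsilon\,\log\frac{sR}\varepsilon+\log\frac1\gamma\Big)\Big\rceil$$
independent uniform points. Give a point $y$ drawn from $Q_a$ the weight $\omega(Q_a)/(m_0\vartheta(y))$.

We call these *sensors of order $(s,R)$*. Their number satisfies
$$m_y\le C\varepsilon^{-2}s\,\log^d\frac s\varepsilon\,\Big(\log^2\frac s\varepsilon\,\log\frac{sR}\varepsilon+\log\frac1\gamma\Big).\tag{3.1}$$
Write $\Omega'=\bigcup_aQ_a$. Every fixed $e\in L^2_\omega(\Omega)$ satisfies
$$\mathbb E\|e\|_m^2=\int_{\Omega'}|e|^2\,d\omega\le\|e\|^2.\tag{3.2}$$

### 3.2. Stability of the Orthonormalization

When frequencies cluster, an exponential sum of norm one can have arbitrarily large coefficients. The next lemma shows that its windowed Fourier coefficients are nevertheless small in $\ell^1$.

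**Lemma 3.2.** *Let $X=[-1,1]^d$ and $\chi(x)=\prod_l(1-|x_l|)$. For every sum $v$ of $s$ exponentials,*
$$v(x)\chi(x)=\sum_{k\in\mathbb Z^d}a_ke^{i\pi k\cdot x}\quad\text{on }X,\qquad \sum_k|a_k|\le\sqrt s\,\|v\|_{L^2(X)} .$$

*Proof.* Let $T$ be the integral operator on $L^2(X)$ whose kernel is $v(x-x')$ for $x,x'\in[0,1]^d$ and zero elsewhere. Each exponential contributes a kernel of rank one, so $\operatorname{rank}T\le s$. Also $\|T\|_{\rm HS}^2=\int_X|v|^2\chi$. The trace norm of $T$ is therefore at most $\sqrt s\,\|v\|_{L^2(X)}$.

In the orthonormal basis $2^{-d/2}e^{i\pi k\cdot x}$, the diagonal entries of $T$ are
$$2^{-d}\int_Xv(x)\chi(x)e^{-i\pi k\cdot x}\,dx=a_k .$$
The sum of their moduli is at most the trace norm. Finally, $v\chi$ is continuous and vanishes on $\partial X$, so it equals its absolutely convergent Fourier series. ∎

**Theorem 3.3.** *Let $\Omega$ be polyhedral, and take sensors of order $(s,R)$. With probability at least $1-\gamma$,*
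$$(1-\varepsilon)\|v\|^2\le\|v\|_m^2\le(1+\varepsilon)\|v\|^2\qquad\text{for all }v\in\overline E_s(R).\tag{3.3}$$
*Moreover, for each fixed $e\in L^2_\omega(\Omega)$,*
$$\Delta(e):=\sup_{0\neq v\in\overline E_s(R)}\frac{|\langle e,v\rangle_m-\langle e,v\rangle|}{\|v\|}\qquad\text{satisfies}\qquad\mathbb E\,\Delta(e)^2\le\varepsilon^2\|e\|^2.\tag{3.4}$$

*Proof.* See Appendix A. ∎

**Corollary 3.4.** *Suppose (3.3) holds with $s\ge2n+1$. For every shallow trunk with $n$ sine neurons of frequency at most $R$, the $L^2_\omega$ Gram matrix of $\hat{\boldsymbol\phi}$ has its eigenvalues in $[(1+\varepsilon)^{-1},(1-\varepsilon)^{-1}]$.*

*Proof.* The function $v=\hat{\boldsymbol\phi}^\top\mathbf c$ lies in $E_{2n+1}(R)$, and $\|v\|_m=|\mathbf c|$. ∎

**Remark 3.5.** After orthonormalization, an error in the branch coefficients thus produces an error of nearly the same size on the whole domain. Since $E_s(R)$ contains $s$-dimensional spaces, (3.3) requires $m_y\ge s$. For fixed $\varepsilon$ and $\gamma$, the count (3.1) is therefore optimal up to logarithms.

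## 4. Generalization Error Analysis

Throughout this section, $\Omega$ is polyhedral and $\varepsilon\le1/64$. To treat several activations at once, let $\mathcal V(s,R,\eta)$ be the set of real continuous functions of the form
$$v_0+\zeta,\qquad v_0\in\overline E_s(R),\quad \|\zeta\|_\infty\le\eta .$$

**Assumption 4.1 (Trunk networks and sensors).** For fixed $s,R,\eta$, all outputs $\hat O[f]$ belong to $\mathcal V=\mathcal V(s,R,\eta)$. The sensors have order $(2s,R)$. We write $\mathcal S$ for the event that (3.3) holds at this order.

**Example 4.2.** For shallow trunks with $n$ sine neurons, the assumption holds with $s=2n+1$ and $\eta=0$. The branch and the outer weights are unrestricted.

**Example 4.3.** Let $\sigma$ be continuous, and suppose the outputs, written as in (2.1), satisfy $\sum_{j\ge1}|a_j|\le B$. Replace each neuron by a ridge polynomial of degree less than $J$, where $J\ge2$. By (2.2), the outputs lie in $\mathcal V(nJ,1,B\eta_J)$, where $\eta_J$ is the largest uniform error of this replacement. The classical theorems of Bernstein and Jackson give
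$$\eta_J\le CRe^{-cJ/R}\quad\text{for tanh},\qquad \eta_J\le CR/J\quad\text{for ReLU},$$
with constants depending on $\Omega$. For tanh and fixed $\varepsilon,\gamma$, a remainder $\eta$ thus costs $nR\log(BR/\eta)$ sensors, up to logarithms of this number.

The following lemma compares the true excess loss with the excess loss on the sensors.

**Lemma 4.4.** *On $\mathcal S$, every $h\in\mathcal V-\mathcal V$ satisfies*
$$\sqrt{1-\varepsilon}\,\|h\|-5\eta\le\|h\|_m\le\sqrt{1+\varepsilon}\,(\|h\|+4\eta).\tag{4.1}$$
*For every real $e\in L^2_\omega(\Omega)$, it also satisfies*
$$\|e-h\|^2-\|e\|^2\le\|e-h\|_m^2-\|e\|_m^2+4\varepsilon\|h\|^2+\Gamma(e)+\frac{51\eta^2}\varepsilon,\tag{4.2}$$
*where $\Gamma(e)=\Delta(e)^2/\varepsilon+\varepsilon(\|e\|^2+\|e\|_m^2)$. For fixed $e$, $\mathbb E\,\Gamma(e)\le3\varepsilon\|e\|^2$.*

*Proof.* Write $h=h_0+\zeta$ with $h_0\in\overline E_{2s}(R)$ and $\|\zeta\|_\infty\le2\eta$. Applying (3.3) to the constant function gives $\|\zeta\|_m\le2\eta\sqrt{1+\varepsilon}\le3\eta$. Applying it to $h_0$ then gives (4.1). In particular,
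$$\|h\|^2-\|h\|_m^2\le\varepsilon\|h\|^2+10\eta\|h\|\le2\varepsilon\|h\|^2+25\eta^2/\varepsilon .$$
Moreover,
$$\begin{aligned}2|\langle e,h\rangle_m-\langle e,h\rangle|&\le2\Delta(e)(\|h\|+2\eta)+6\eta(\|e\|+\|e\|_m)\\&\le2\varepsilon\|h\|^2+\Gamma(e)+26\eta^2/\varepsilon .\end{aligned}$$
Adding these estimates gives (4.2). The last claim follows from (3.2) and (3.4). ∎

We first allow an arbitrary input space and branch architecture, under Lipschitz assumptions modeled on those of [15].

**Assumption 4.5 (Operator, inputs and branch network).**

1. The operator $\mathcal G$ is $L_{\mathcal G}$-Lipschitz.
2. The encoding satisfies $|\mathbf f-\mathbf f'|\le d_{\mathcal X}(f,f')+m_x^{-\alpha}$ for some $\alpha>0$.
3. The training inputs are fixed before the sensors are drawn. Their empirical measure has a coupling with $\nu$ whose mean squared distance is at most $\varrho_K^2$.
4. The trained branch is $L_c$-Lipschitz, for a fixed constant $L_c$.

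Let $\mathcal V_\mu=\mathcal V\cap\operatorname{span}\boldsymbol\phi(\cdot;\mu)$. In Example 4.2 this is the whole span. Define the generalization error, the error of the best trunk, and the optimization error by
$$\mathcal E_{\rm gen}^2=\int\|\mathcal G[f]-\hat O[f]\|^2d\nu,\qquad \mathcal E_N^2=\inf_\mu\int\inf_{v\in\mathcal V_\mu}\|\mathcal G[f]-v\|^2d\nu,$$
$$\delta_{\rm opt}=\Big(\mathcal L_t+\mathcal L_b-\inf_\mu\frac1K\sum_k\inf_{v\in\mathcal V_\mu}\|u_k-v\|_m^2\Big)_+ .$$
In Example 4.2, $\delta_{\rm opt}$ is the suboptimality of Step 1 plus the loss of Step 2. It never exceeds the observed loss $\mathcal L_t+\mathcal L_b$.

**Theorem 4.6.** *Under Assumptions 4.1 and 4.5, $\mathbb P(\mathcal S)\ge1-\gamma$ and*
$$\mathbb E\big[\mathbf 1_{\mathcal S}\,\mathcal E_{\rm gen}^2\big]\le(1+C\varepsilon)\,\mathcal E_N^2+C\,\mathbb E\,\delta_{\rm opt}+\frac C\varepsilon\Big(\eta^2+(L_{\mathcal G}^2+L_c^2)\varrho_K^2+L_c^2m_x^{-2\alpha}\Big),$$
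*where $C$ is an absolute constant.*

*Proof.* See Appendix B. ∎

When the input depends on finitely many parameters, the training inputs can be placed in the same way as the sensors. No Lipschitz assumption is then needed.

**Theorem 4.7.** *Let the input be a parameter $x$, uniformly distributed on a polyhedral set $\Omega_x$, and let $g(x,y)=\mathcal G[x](y)$ be square integrable. Let $\mathcal O$ be a class of DeepONets whose slices in $x$ lie in $\mathcal V(s_b,R,\eta)$ and whose slices in $y$ lie in $\mathcal V(s_t,R,\eta)$.*

*Draw the training inputs as sensors of order $(2s_b,R)$ on $\Omega_x$. Independently, draw output sensors of order $(2s_t,R)$ on $\Omega$. Suppose $\hat O\in\mathcal O$ minimizes the weighted squared loss on the product grid up to an error $\delta\ge0$. Then there is an event $\mathcal S$ of probability at least $1-2\gamma$ such that*
$$\mathbb E\big[\mathbf 1_{\mathcal S}\|g-\hat O\|_{L^2(\nu\otimes\omega)}^2\big]\le(1+C\varepsilon)\inf_{O\in\mathcal O}\|g-O\|_{L^2(\nu\otimes\omega)}^2+2\,\mathbb E\,\delta+\frac{C\eta^2}\varepsilon,$$
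*where $C$ is an absolute constant.*

*Proof.* See Appendix B. ∎

**Remark 4.8.** For shallow sine networks with $n_b$ branch neurons and $n_t$ trunk neurons, Theorem 4.7 holds with $\eta=0$. For fixed $\varepsilon$ and $\gamma$, it uses $K=n_b\,\mathrm{polylog}(n_bR)$ inputs and $m_y=n_t\,\mathrm{polylog}(n_tR)$ sensors, for any width $N$. An exact minimizer therefore inherits the approximation rate of the architecture, however fast that rate is.

**Remark 4.9.** Suppose the outputs of $\mathcal G$ are bounded by $M_0$. Truncating the prediction to $[-M_0,M_0]$ removes the indicator from both theorems, at an additional cost of at most $8M_0^2\gamma$.

## 5. Counterexamples

### 5.1. The Christoffel Condition Is Not Sufficient

For a fixed space, the Christoffel constant controls the required number of samples up to a logarithm. For a space assembled from a dictionary of $D$ neurons, one might expect to lose only a further power of $\log D$, as happens for bounded Riesz systems [3, 9]. This is false.

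**Theorem 5.1.** *For every integer $A\ge1$ there is $c>0$ with the following property. For infinitely many $n$, there are bounded measurable functions $g_1,\dots,g_D$ on $[0,1]$, with $n\le D\le e^n$, and a random function $u$ with $\|u\|=1$, such that:*

1. *For every nonempty $S\subset\{1,\dots,D\}$,*
$$\Lambda\big(\operatorname{span}(\{1\}\cup\{g_j:j\in S\})\big)\le C|S|\log D,$$
*where $C$ is an absolute constant.*
2. *Every realization of $u$ has squared distance at most $n^{-c}$ from a linear combination of $n$ of the $g_j$.*
3. *Every estimator $\hat u$ based on the values of $u$ at $m\le n^{1+c}(\log D)^A$ sensors, chosen independently of $u$, satisfies $\mathbb E\|u-\hat u\|^2\ge1/4$.*

*Proof.* See Appendix C. ∎

Setting $\sigma(y+2j)=g_j(y)$ realizes the dictionary as shallow neurons with a specially designed activation and finitely many feasible biases. The size $D$ is superpolynomial in $n$, which is why the statement allows an arbitrary power of $\log D$.

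**Remark 5.2.** Take $m=\lfloor n^{1+c}(\log D)^A\rfloor$ independent uniform sensors with equal weights. The sampling condition of [15] then holds, with a polynomial margin, for all trunks with $2n$ of these neurons. Nevertheless, for large $n$, the bound $\|v\|_m^2\ge\|v\|^2/2$ fails for some $2n$-term combination $v$ with probability at least $1/32$.

Indeed, suppose otherwise. Apply least squares over the $n$-term combinations, and project the result onto the unit ball. By item 2, the expected squared error would be at most $Cn^{-c}+1/8$, contrary to item 3.

### 5.2. The Domain and the Sensor Placement Matter

**Proposition 5.3.** *Consider the condition that $\frac12\|v\|^2\le\|v\|_m^2\le2\|v\|^2$ for all $v\in E_s(1)$, with any positive weights. Let $s$ be large in terms of $d$.*

1. *On a ball, the condition requires $m_y\ge c_d(s/\log s)^{d-1}$.*
2. *On a cube, independent uniform sensors can satisfy it with probability at least $1/2$ only if $m_y\ge c_d(s/\log s)^{2d}$.*

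*Proof.* Let $\ell$ be an affine function that maps the domain onto $[-1,1]$, and put $h=(C_d\log s/s)^2$. Suppose the condition holds and the cap $\{\ell>1-h\}$ contains no sensor.

Let $P$ be the Chebyshev polynomial of degree $s-1$ for $[-1,1-h]$, normalized to have maximum one there. By (2.2), the condition applies to $v=P\circ\ell$. We have $\|v\|_m^2\le\|1\|_m^2\le2$.

On the other hand, $v\ge\frac12(1+\sqrt h)^{s-1}$ on $\{\ell\ge1-h/2\}$. By convexity, this set has measure at least $(h/4)^d$. For large $C_d$ we obtain $\|v\|^2>4$, a contradiction.

Every such cap therefore contains a sensor. A ball has at least $c_dh^{-(d-1)/2}$ disjoint caps. On a cube, the cap in the direction of a main diagonal has measure at most $C_dh^d$. ∎

## 6. Conclusions

On polyhedral domains, training a shallow sine trunk on the sensors costs only logarithmically more sensors than fixing the trunk in advance. This justifies the orthonormalization step and gives near-best generalization estimates, up to the optimization error. The mechanism is the low rank of the kernel $v(y-y')$, and Theorem 5.1 shows that Christoffel bounds cannot replace it.

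We have not given an algorithm for the nonconvex trunk problem. Deep trunks are covered only to the extent that they satisfy Assumption 4.1. For general dictionaries, the exact exponent between Theorem 5.1 and the quadratic union bound remains open.

## Appendix A. Proof of Theorem 3.3

We use two published results.

**Fact A.1** (Kós [13]; Erdélyi [11]). *If $v$ is a sum of $s$ exponentials $c_je^{i\xi_jx}$ with real $\xi_j$, then $\|v\|_{L^\infty[-1,1]}\le Cs\|v\|_{L^2[-1,1]}$, with $C$ absolute.*

**Fact A.2** (Brugiapaglia, Dirksen, Jung and Rauhut [3, Theorem 1.1]). *There are absolute constants $\delta_0,C$ with the following property. Let $Z_1,\dots,Z_m$ be independent copies of a random vector $Z\in\mathbb C^D$ whose coordinates are bounded in modulus by $\kappa$. Let $\mathcal T\subset\{a:\|a\|_1\le\sqrt s\}$ and $0<\delta<\delta_0$. If*
$$m\ge C\kappa^2\delta^{-2}s\log(eD)\log^2(s\kappa^2/\delta),$$
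*then, with probability at least $1-2e^{-\delta^2m/(s\kappa^2)}$,*
$$\sup_{a\in\mathcal T}\Big|\frac1m\sum_i|\langle a,Z_i\rangle|^2-\mathbb E|\langle a,Z\rangle|^2\Big|\le C\delta\Big(1+\sup_{a\in\mathcal T}\mathbb E|\langle a,Z\rangle|^2\Big).$$

By continuity, it suffices to prove the theorem for $v\in E_s(R)$. Let $\delta=c\varepsilon$, with $c$ small.

**Step 1: The uncovered set.** The restriction of $v$ to a line is a sum of at most $s$ exponentials. Apply Fact A.1 in each variable, on each of the finitely many boxes whose union is $\Omega$. This gives $\|v\|_\infty\le Cs^d\|v\|$. By the choice of $\tau$,
$$\|v\,\mathbf 1_{\Omega\setminus\Omega'}\|\le\tfrac\varepsilon2\|v\|.\tag{A.1}$$

**Step 2: A derivative bound.** Let $V\subset L^2[-1,1]$ be spanned by at most $s$ exponentials with real frequencies of modulus at most $R'$. Differentiation $\mathsf D$ maps $V$ to itself and has purely imaginary eigenvalues. In a Schur basis, it is a skew-Hermitian diagonal matrix of norm at most $R'$ plus a strictly upper triangular matrix $\mathsf U$. Thus $\mathsf D+\mathsf D^*=\mathsf U+\mathsf U^*$.

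Integration by parts shows that $\mathsf D+\mathsf D^*$ has the quadratic form $|v(1)|^2-|v(-1)|^2$. By Fact A.1, it is a difference of two rank-one operators of norm at most $Cs^2$. Hence
$$\|\mathsf U\|\le\|\mathsf U+\mathsf U^*\|_{\rm HS}\le Cs^2,\qquad \|\mathsf D\|\le R'+Cs^2 .$$
Apply this along coordinate lines in $X=[-1,1]^d$, and then apply Fact A.1 to $v$ and its partial derivatives. For $v\in E_s(R')$ we obtain
$$\|v\|_{L^\infty(X)}+\|\nabla v\|_{L^\infty(X)}\le Cs^d(R'+s^2)\|v\|_{L^2(X)}.\tag{A.2}$$

**Step 3: A finite expansion on each box.** Identify $2Q_a$ affinely with $X$. Then $Q_a$ becomes $[-\frac12,\frac12]^d$, and the frequencies have modulus at most $R'=CR$. The norm of $L^2(X)$ becomes
$$\|v\|_a^2:=\frac1{\omega(Q_a)}\int_{2Q_a}|v|^2d\omega .$$
Lemma 3.1 gives
$$\sum_a\omega(Q_a)\|v\|_a^2\le C\|v\|^2.\tag{A.3}$$

Suppose $\|v\|_a=1$. By (A.2), the periodic extension of $v\chi$ has Lipschitz constant at most $Cs^{d+2}R$. Its product Fejér mean of order $T$ therefore has uniform error at most $Cs^{d+2}R\,T^{-1/2}$. Fejér summation does not increase the moduli of the coefficients, and $\chi\ge2^{-d}$ on $Q_a$.

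Take $T=\lceil(Cs^{d+2}R/\delta)^2\rceil$ and apply Lemma 3.2. On $Q_a$ we get
$$v=\sum_{k=1}^Da_k\psi_k+\zeta,\qquad \sum_k|a_k|\le\sqrt s,\qquad|\psi_k|\le2^d,\qquad|\zeta|\le\delta.\tag{A.4}$$
The functions $\psi_k$ are Fourier modes divided by $\chi$. They do not depend on $v$, and $\log D\le C\log(sR/\varepsilon)$.

**Step 4: Norm equivalence.** Let $\mathbb E_a$ denote the uniform mean on $Q_a$, and $\hat{\mathbb E}_a$ the mean over its $m_0$ sensors. Apply Fact A.2 to $Z=(\overline{\psi_k(y)}/\sqrt{\vartheta(y)})_k$, with $\mathcal T$ the set of coefficient vectors in (A.4). The second moments in Fact A.2 are at most $(1+\delta)^2$. Adding $\zeta$ changes both the empirical and the true root mean square by at most $\delta$. Consequently,
$$\big|(\hat{\mathbb E}_a-\mathbb E_a)(|v|^2/\vartheta)\big|\le C\delta\|v\|_a^2\qquad\text{for all }v\in E_s(R),$$
except with probability $2e^{-c\delta^2m_0/s}\le\gamma/M$.

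Multiply by $\omega(Q_a)$ and sum over $a$. By (A.3), with probability at least $1-\gamma$,
$$\Big|\|v\|_m^2-\int_{\Omega'}|v|^2d\omega\Big|\le C\delta\|v\|^2\le\tfrac\varepsilon2\|v\|^2 .$$
Together with (A.1), this proves (3.3).

**Step 5: Correlation with a fixed function.** Let
$$\Delta_a=\sup_{v\in E_s(R),\ \|v\|_a=1}\big|(\hat{\mathbb E}_a-\mathbb E_a)(e\bar v/\vartheta)\big| .$$
By (A.4),
$$\Delta_a\le\sqrt s\max_k\big|(\hat{\mathbb E}_a-\mathbb E_a)(e\bar\psi_k/\vartheta)\big|+\delta\,(\hat{\mathbb E}_a+\mathbb E_a)(|e|/\vartheta).$$
Symmetrize the first term. Conditionally on the sensors, apply the maximal inequality for $D$ subgaussian Rademacher sums. Since $\vartheta\ge1$ on $Q_a$, this gives
$$\mathbb E\,\Delta_a^2\le C\Big(\frac{s\log(eD)}{m_0}+\delta^2\Big)\mathbb E_a(|e|^2/\vartheta)\le C\delta^2\,\mathbb E_a(|e|^2/\vartheta).$$
By the Cauchy–Schwarz inequality, (A.1) and (A.3),
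$$\Delta(e)\le C\Big(\sum_a\omega(Q_a)\Delta_a^2\Big)^{1/2}+\tfrac\varepsilon2\|e\| .$$
The first term has second moment at most $C\delta^2\|e\|^2\le\varepsilon^2\|e\|^2/4$. This proves (3.4). ∎

## Appendix B. Proofs of Theorems 4.6 and 4.7

*Proof of Theorem 4.6.* Fix $\mu$ and $v_1,\dots,v_K\in\mathcal V_\mu$ independently of the sensors. Set $e_k=u_k-v_k$ and $h_k=\hat O[f_k]-v_k$, and let
$$a^2=\frac1K\sum_k\|e_k\|^2,\qquad b^2=\frac1K\sum_k\|e_k-h_k\|^2 .$$
Average (4.2) over $k$. By (2.3), the empirical excess loss is at most $\delta_{\rm opt}$. Also $\frac1K\sum_k\|h_k\|^2\le2a^2+2b^2$. Hence
$$(1-8\varepsilon)\,\mathbb E[\mathbf 1_{\mathcal S}b^2]\le(1+11\varepsilon)a^2+\mathbb E\,\delta_{\rm opt}+51\eta^2/\varepsilon.\tag{B.1}$$
The distance from $\mathcal G[f]$ to $\mathcal V_\mu$ is $L_{\mathcal G}$-Lipschitz in $f$. By the coupling in Assumption 4.5, the infimum of $a$ over our choices is at most $\mathcal E_N+L_{\mathcal G}\varrho_K$.

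Orthonormalization gives $\|\hat O[f]-\hat O[f_k]\|_m=|\mathbf c(\mathbf f)-\mathbf c(\mathbf f_k)|$. On $\mathcal S$, (4.1) therefore yields
$$\|\hat O[f]-\hat O[f_k]\|\le2L_c\big(d_{\mathcal X}(f,f_k)+m_x^{-\alpha}\big)+10\eta .$$
The triangle inequality in $L^2$ of the coupling now gives
$$\mathcal E_{\rm gen}\le b+(L_{\mathcal G}+2L_c)\varrho_K+2L_cm_x^{-\alpha}+10\eta .$$
Combine this with (B.1), using $(x+y)^2\le(1+\varepsilon)x^2+(1+1/\varepsilon)y^2$. ∎

*Proof of Theorem 4.7.* Let $\mathcal S$ be the event that (3.3) holds for both point sets. Denote the training inputs by $x_k$ and their weights by $\lambda_k'$. Fix $O\in\mathcal O$, and put $e=g-O$ and $h=\hat O-O$. For functions of both variables, $\|\cdot\|$ denotes the norm of $L^2(\nu\otimes\omega)$.

Apply (4.2) in the variable $x$ and integrate over $y$. Then apply it in the variable $y$ at each $x_k$, and sum with the weights $\lambda_k'$. On $\mathcal S$ we have $\sum_k\lambda_k'\le2$, and (4.1) gives
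$$\sum_k\lambda_k'\|h(x_k,\cdot)\|^2\le3\|h\|^2+48\eta^2 .$$
The excess loss of $\hat O$ over $O$ on the grid is at most $\delta$. Therefore
$$\|e-h\|^2-\|e\|^2\le\delta+16\varepsilon\|h\|^2+\int\Gamma_x(e(\cdot,y))\,d\omega(y)+\sum_k\lambda_k'\,\Gamma_y(e(x_k,\cdot))+\frac{C\eta^2}\varepsilon,$$
where $\Gamma_x$ and $\Gamma_y$ refer to the two point sets.

By Lemma 4.4, independence and (3.2), each of the two $\Gamma$ terms has expectation at most $3\varepsilon\|e\|^2$. Using $\|h\|^2\le2\|e\|^2+2\|e-h\|^2$, we obtain
$$(1-32\varepsilon)\,\mathbb E\big[\mathbf 1_{\mathcal S}\|e-h\|^2\big]\le(1+38\varepsilon)\|e\|^2+\mathbb E\,\delta+C\eta^2/\varepsilon .$$
Since $\varepsilon\le1/64$, taking the infimum over $O$ completes the proof. ∎

## Appendix C. Proof of Theorem 5.1

The target will consist of many narrow peaks whose positions are the values of a polynomial over a finite field. Each neuron describes a polynomial on one line. The construction prevents a short combination of neurons from producing a high peak unless it also has substantial norm elsewhere.

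We work on a standard Borel probability space. Pulling back by a measure-preserving map from $[0,1]$ preserves all three assertions.

**Step 1: Parameters.** Let $r=2A+4$, let $t$ be a large integer, and put $p=t^r$. Choose a prime $q$ with $65rtp^4\le q\le130rtp^4$. Let
$$I=\{0,\dots,t-1\}^r\subset\mathbb F_q^r,\qquad L=\frac{q^r-1}{q-1},\qquad n=pL .$$
Thus $|I|=p$, and $L$ is the number of lines through a point.

Let $\mathcal J$ be the set of triples $(x,\ell,P)$, where $x\in I$, $\ell$ is a line through $x$, and $P:\ell\to\mathbb F_q$ is a polynomial of degree at most $rt$. Then $|\mathcal J|=nq^{rt+1}$.

Let $\mathbf e_b$, $b\in\mathbb F_q$, be the standard basis of $\mathbb R^q$. For $\alpha\in\mathbb R^{\mathcal J}$, define
$$F_{x,\ell}(x')=\sum_P\alpha_{x,\ell,P}\,\mathbf e_{P(x')}\quad(x'\in\ell),\qquad U(x)=\frac1L\sum_{\ell\ni x}F_{x,\ell}(x).$$
For $x'\notin I$, put $F_x(x')=F_{x,\ell}(x')$, where $\ell$ joins $x$ and $x'$. For $x'\in I$, put $F_x(x')=0$.

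Write $\|F\|_{\rm av}^2=q^{-r}\sum_{x'}|F(x')|^2$, and define a Euclidean seminorm by
$$|\alpha|_H^2=\|F_0\|_{\rm av}^2+nq\Big(\sum_{x,\tilde x\in I}\|F_x-F_{\tilde x}\|_{\rm av}^2+\sum_{x\in I}\sum_{\ell\ni x}|F_{x,\ell}(x)-U(x)|^2\Big).$$

**Step 2: Sparse vectors have low peaks.** We claim that if $\alpha$ has at most $k$ nonzero entries, with $1\le k\le pn$, then
$$|U(x)|_\infty\le7\sqrt{k/n}\;|\alpha|_H\qquad\text{for all }x\in I.\tag{C.1}$$
By homogeneity, it suffices to show $|U(x)|_\infty\le7\sqrt{k/n}$ whenever $|\alpha|_H\le1$.

Some $\tilde x\in I$ is the first index of at most $k/p$ nonzero entries. Averaged over $x'$, the support of $F_{\tilde x}(x')$ then has size at most $k/(pL)=k/n$. Also $\|F_{\tilde x}\|_{\rm av}\le2$. The Cauchy–Schwarz inequality gives
$$q^{-r}\sum_{x'}|F_x(x')|_1\le2\sqrt{k/n}+\sqrt q\,\|F_x-F_{\tilde x}\|_{\rm av}\le3\sqrt{k/n}.\tag{C.2}$$

Call $x'\notin I$ *good* if, on the line $\ell$ joining $x$ and $x'$, the polynomials $P$ with $\alpha_{x,\ell,P}\ne0$ take distinct values at $x'$. We count the points that are not good.

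- Since $k\le p^2L$, at most $L/4$ lines through $x$ carry more than $4p^2$ such polynomials. Apart from $x$, these lines contain at most $q^r/4$ points.
- On any other line there are at most $8p^4$ pairs of such polynomials, and each pair agrees at no more than $rt$ points. This excludes at most $(q-1)/8$ points per line, hence at most $q^r/8$ in total.
- The set $I$ has at most $q^r/8$ points.

At least half of all points are therefore good. By (C.2), some good $x'$ satisfies $|F_x(x')|_1\le6\sqrt{k/n}$. On its line,
$$|F_{x,\ell}(x)|_\infty\le\sum_P|\alpha_{x,\ell,P}|=|F_x(x')|_1 .$$
Finally, $|U(x)-F_{x,\ell}(x)|\le(nq)^{-1/2}\le\sqrt{k/n}$. This proves (C.1).

**Step 3: The dictionary.** Put $\beta=p^{-1/2}$ and $B=\lfloor\beta n/q\rfloor$. Since $n\ge pq$, we have
$$\beta n/2\le Bq\le\beta n .$$
Take $B$ copies of $\mathcal J$, and let $D=B|\mathcal J|$. For $\alpha=(\alpha^1,\dots,\alpha^B)\in\mathbb R^D$, let $U^j$ be the function $U$ associated with $\alpha^j$. Choose a $D\times D$ matrix $H$ with $|H\alpha|^2=\sum_j|\alpha^j|_H^2$.

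For $S\subset\{1,\dots,D\}$, let $\Pi_S$ be the orthogonal projector onto $H\mathbb R^S$. Define
$$\Omega_1=\{\xi\in\mathbb R^D:\ |\Pi_S\xi|^2\le4|S|\log(200D)\text{ for all }S\}.$$
For a standard Gaussian vector $\xi$, we have $\mathbb E\,e^{|\Pi_S\xi|^2/4}\le2^{|S|/2}$. The complement of $\Omega_1$ therefore has Gaussian measure at most
$$\sum_{k\ge1}D^k2^{k/2}(200D)^{-k}<1/100 .$$
Give $\Omega_1$ the conditional Gaussian measure, which is symmetric. The Gaussian fourth moment and the Cauchy–Schwarz inequality show that $\xi\cdot h$ has second moment between $|h|^2/2$ and $2|h|^2$ under this measure.

Give $\Omega_0=\{1,\dots,B\}\times I\times\mathbb F_q$ the uniform measure. Our probability space is the disjoint union of $\Omega_0$ and $\Omega_1$, each with mass $1/2$. Define
$$g_\alpha(j,x,b)=\sqrt{Bq}\;U^j(x)_b\quad\text{on }\Omega_0,\qquad g_\alpha(\xi)=\sqrt\beta\;\xi\cdot H\alpha\quad\text{on }\Omega_1 .$$
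This is linear in $\alpha$. The dictionary consists of the functions $g_\alpha$ for the $D$ coordinate vectors.

**Step 4: The Christoffel bound.** Let $v=a+g_\alpha$, where $a$ is a constant and $\alpha$ is supported on a set of size $k\ge1$. Integration over $\Omega_1$ gives
$$\|v\|^2\ge a^2/2+\beta|H\alpha|^2/4 .$$
There are three cases.

- On $\Omega_1$, the definition of that set gives $g_\alpha^2\le4k\log(200D)\,\beta|H\alpha|^2$.
- On $\Omega_0$ with $k\le pn$, (C.1) gives $g_\alpha^2\le49k\beta|H\alpha|^2$.
- On $\Omega_0$ with $k>pn$, each point has mass $1/(2Bpq)\ge1/(2k)$, so $v^2\le2k\|v\|^2$.

In every case $v^2\le Ck\log D\,\|v\|^2$. This proves item 1.

**Step 5: The target.** Choose a copy $j$ uniformly. Independently, choose a uniform polynomial $z$ on $\mathbb F_q^r$ of degree less than $t$ in each variable. By interpolation, the values $z(x)$, $x\in I$, are independent and uniform.

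Let $\alpha^j_{x,\ell,P}=1$ when $P=z|_\ell$, and let all other entries of $\alpha$ vanish. Then $\alpha$ has $n$ nonzero entries and $U^j(x)=\mathbf e_{z(x)}$. All the differences in the definition of $|\alpha^j|_H$ vanish, so $|H\alpha|\le1$.

Set $u=\sqrt2\,g_\alpha\mathbf 1_{\Omega_0}$. Then
$$\|u\|=1,\qquad\|u-\sqrt2\,g_\alpha\|^2\le2\beta.\tag{C.3}$$

Condition on the sensors, and suppose there are at most $Bpq/8$ of them. Those in $\Omega_1$ give no information. At least half of the $Bp$ fibers $\{j\}\times\{x\}\times\mathbb F_q$ contain at most $q/4$ sensors.

Reveal $j$ to the estimator. In such a fiber of copy $j$, the sensors miss $z(x)$ with probability at least $3/4$. Given all the observations, $z(x)$ is then uniform on at least $3q/4$ values. Any estimate of $\mathbf e_{z(x)}$ thus has conditional mean squared error at least $1-4/(3q)\ge2/3$. The squared error in copy $j$ is the average of these errors over $x\in I$. Hence
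$$\mathbb E\|u-\hat u\|^2\ge\tfrac12\cdot\tfrac34\cdot\tfrac23=\tfrac14.\tag{C.4}$$

**Step 6: The exponents.** For large $t$,
$$n\le2pq^{r-1}\le t^{4r^2},\qquad \log n\le\log D\le C_r\,t\log t\le n .$$
Take $c=1/(4r^2)$, so that $n^c\le t$. Then $2\beta=2t^{-A-2}\le n^{-c}$, and (C.3) proves item 2. Moreover, for large $t$,
$$\frac{Bpq}8\ge\frac{n\,t^{A+2}}{16}\ge n^{1+c}(\log D)^A .$$
Thus (C.4) proves item 3. ∎
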